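\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\It}{\mathrm{It}}
\newcommand{\dist}{\mathrm{dist}}

\title{Benders Decomposition for Residuals-Based Optimization with Decision-Dependent Uncertainty: Superlinear Convergence and the Price of Aggregating Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of iterations of Benders decomposition grows with the number $n$ of scenarios. Our setting is the residuals-based two-stage model with decision-dependent uncertainty, in which a learned predictor is embedded in a possibly nonconvex master problem. The classical L-shaped method is a special case. Suppose that cuts are aggregated over groups of $g$ scenarios. For a fixed second stage, continuously distributed residuals, and a randomly perturbed first-stage cost, we prove that the unmodified algorithm finds and certifies an exact optimum in $O(\log g+\log\log n)$ iterations, with any prescribed probability below one. A single convex pricing problem attains this order for every group size. Thus the multi-cut method has complexity $\Theta(\log\log n)$ and the single-cut method has complexity $\Theta(\log n)$, whereas the classical bounds are polynomial in $n$. The upper bound allows any compact feasible set, any Lipschitz predictor, and degenerate recourse. Under additional regularity, it extends to decision-dependent and random technology matrices.
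\end{abstract}

\section{Introduction}

In many planning problems, the decision changes the uncertainty it must hedge against. A firm that chooses prices and production levels, for instance, faces a demand that responds to those prices as well as to market conditions. Zhu, Yu, and Bayraksan \cite{zhu} treat such problems by regressing the uncertain vector $Y$ on a covariate $x$ and the decision $z$. Adding the $n$ regression residuals to the prediction gives $n$ decision-dependent scenarios. A Wasserstein ball $\hat{\mathcal P}_n(x,z)$ around them leads to the distributionally robust problem
\begin{equation}\label{eq:dro}
\min_{z\in\cZ}\ c_z^\top z+\sup_{Q\in\hat{\mathcal P}_n(x,z)}\E_{Y\sim Q}[H(z,Y)],\tag{\textbf{ER-D$^3$RO}}
\end{equation}
where $H$ is the value of a second-stage linear program. They solve it by a Benders algorithm whose master problem contains the fitted model.

Each iteration of that algorithm solves a nonconvex problem to global optimality, so its usefulness depends on how many iterations it takes. The analysis in \cite{zhu} shows that this number is finite by counting the possible cuts, which gives a bound linear in $n$. The authors also report that one cut per scenario works better than one aggregated cut. Two questions arise, and both go back to the multi-cut method of Birge and Louveaux \cite{bl}. How many iterations are really needed as $n$ grows? How much is lost by aggregating cuts?

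We answer both questions. If cuts are aggregated over groups of $g$ scenarios, the number of iterations is of order
\[
\log g+\log\log n .
\]

To see why, consider decisions at distance $r$ from the optimum. Their suboptimality is typically of order $r^2$. A fraction of order $r$ of the scenarios change their optimal basis within this distance, and a cut misjudges each of them by $O(r)$. The error of the master problem is then also of order $r^2$, which suggests linear convergence. However, a scenario that has its own cuts is represented exactly once it has been seen on both sides of its basis change. Only a fraction of order $r^2$ of the scenarios change basis twice, so the error could fall to order $r^3$. The difficulty is to show that the algorithm obtains this gain. Nothing in it forces the iterates to surround the optimum, the master problem is nonconvex, and the feasible set may have empty interior.

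\subsection{Related Work}

Three lines of research are relevant: (i) residuals-based optimization, (ii) the complexity of decomposition, and (iii) smoothed analysis. Residuals-based distributionally robust optimization was introduced in \cite{kbl} and extended to decision-dependent uncertainty in \cite{zhu}. Sun and Yu \cite{sunyu} develop decomposition for nonparametric predictors. Their algorithmic guarantee is again finite convergence.

Benders decomposition \cite{benders} was adapted to stochastic programs in \cite{vsw}. For a fixed second stage, the iteration bounds of Birge and Louveaux \cite{bl} are linear in $n$ for the multi-cut method and polynomial in $n$ for the single-cut method. Intermediate aggregation is used in \cite{lw,tns}, and \cite{bj} extends the worst-case bounds to it. Bounds that are polynomial in the inverse tolerance, in fixed dimension, are known for multistage versions \cite{lan,zs}. A modified L-shaped method is analyzed in \cite{blz}. Disaggregation is also known to shrink outer approximations of separable functions \cite{ts}. To our knowledge, no earlier work proves a doubly logarithmic iteration bound for the multi-cut method or determines the dependence on the group size.

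Perturbing costs to exclude exceptional instances is the approach of smoothed analysis \cite{st,bv}; see \cite{cc} for continuous optimization. Generic costs are known to produce quadratic growth and stable active sets in semialgebraic problems \cite{dil}. We need quantitative versions of these facts. Lemma~\ref{lem:growth} adapts the sliding argument behind Jensen's lemma \cite[Appendix]{cil}, and Assumption~\ref{ass:local} is a form of the partial smoothness of Lewis \cite{lewis}.

\subsection{Contributions}

First, we prove a deterministic bound under two explicit conditions on the sampled problem (Theorem~\ref{thm:det}). It requires no convexity or differentiability. Second, we verify the conditions for every second stage with a fixed technology matrix, which gives exact termination in $O(\log g+\log\log n)$ iterations (Theorem~\ref{thm:main}). That result uses held-out residuals. For in-sample residuals of linear models, the same bound holds at tolerance $(\log n/n)^2$ (Theorem~\ref{thm:insample}). Third, we prove a matching lower bound (Theorem~\ref{thm:lower}) and show that the cost perturbation cannot be omitted (Proposition~\ref{prop:worst}). Finally, a second argument covers decision-dependent technology matrices under additional regularity (Theorems~\ref{thm:det2} and~\ref{thm:main2}).

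These results isolate the dependence on $n$ and $g$. Their constants depend on the second stage and grow exponentially with the dimension of $z$. They count master problems and do not bound the time needed to solve one. They also concern the standard algorithm, in which a dual solution is used only for the scenario that produced it. A multi-cut variant that copies every dual solution to every scenario trivially needs at most one iteration per dual vertex, plus one.

\section{Problem Formulation}

\subsection{Preliminaries and Setting}

Fix the covariate $x$, write $\hat f(z)\in\R^{d_y}$ for the prediction at $(x,z)$, and let $\hat\epsilon^1,\dots,\hat\epsilon^n$ be the residuals. Until Section~\ref{sec:tech}, the second-stage cost is
\[
H(z,y)=z^\top Ry+\min_\omega\{q^\top\omega:\ W\omega\ge Ty+h(z)\},
\]
where $h$ is affine. The bilinear term represents, for example, price times demand. Let $V$ be the set of vertices of $\{\pi\ge0:W^\top\pi=q\}$, and define
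\[
\ell_{k\pi}(z):=\pi^\top\bigl(T(\hat f(z)+\hat\epsilon^k)+h(z)\bigr),\qquad \pi\in V.
\]

\begin{assumption}\label{ass:basic}
The second-stage value is finite for all $z\in\cZ$ and $y\in\R^{d_y}$. The set $\cZ$ is a nonempty compact subset of the unit ball of $\R^{d_z}$ with diameter at most one. The predictor is continuous, and every $\ell_{k\pi}$ is $(L/2)$-Lipschitz on $\cZ$, where $L\ge1$.
\end{assumption}

This assumption is in force throughout. The restriction on the size of $\cZ$ is a normalization, and $\cZ$ may include integrality constraints. Linear models and ReLU networks are Lipschitz. A bounded discontinuous predictor, such as a tree or a uniform-kernel estimate, can be handled by appending its output to $z$ and replacing $\cZ$ with the closure of its graph. The cost perturbation introduced later must then apply to the appended coordinates too.

As in \cite{zhu}, we use the 1-Wasserstein ball of radius $\xi\ge0$ with the $\ell_1$ norm and unrestricted support. The worst-case expectation of a convex Lipschitz function then equals its sample mean plus $\xi$ times its Lipschitz constant \cite[Theorem~6.3]{mek}. Hence \eqref{eq:dro} becomes
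\begin{equation}\label{eq:F}
\min_{z\in\cZ}\ F(z):=c^\top z+b(z)+\frac1n\sum_{k=1}^n\max_{\pi\in V}\ell_{k\pi}(z),
\end{equation}
where
\[
c=c_z+R\bar\epsilon,\qquad \bar\epsilon=\frac1n\sum_k\hat\epsilon^k,\qquad b(z)=z^\top R\hat f(z)+\xi\max_{\pi\in V}\|R^\top z+T^\top\pi\|_\infty .
\]
In Section~\ref{sec:theory}, $b$ may be any real-valued lower semicontinuous function, so decision-dependent radii are covered as well. Setting $\hat f=0$, $R=0$, and $\xi=0$ gives the classical two-stage problem with random right-hand side.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The point $z^*$ minimizes $F$, $\delta(z):=F(z)-F(z^*)$, and $B_r$ is the closed ball of radius $r$ around $z^*$. The constant $C$ may change from line to line but never depends on $n$, $g$, or the tolerance.

\subsection{Decomposition Algorithm}

Partition the scenarios into groups $J$ of at most $g$ elements. The multi-cut method has $g=1$, and the single-cut method has one group. The algorithm starts from any $z^1\in\cZ$. At iteration $t$, it finds for each scenario a vertex $\pi^{k,t}$ maximizing $\ell_{k\pi}(z^t)$. For $t\ge2$, the point $z^t$ is a global minimizer of
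\begin{equation}\label{eq:mp}
F_t(z):=c^\top z+b(z)+\frac1n\sum_J\ \max_{s<t}\ \sum_{k\in J}\ell_{k\pi^{k,s}}(z),\qquad z\in\cZ.\tag{\textbf{MP}}
\end{equation}
It stops when $\min_{s\le t}F(z^s)-F_t(z^t)\le\varepsilon$. We denote the number of iterations by $\It(\varepsilon)$. Ties may be broken arbitrarily.

For $g=1$ this is Algorithm~1 of \cite{zhu}, initialized with the cuts at $z^1$. There the bilinear term appears inside the cuts. It is common to all cuts of a scenario, so moving it to the objective does not change the master problem.

Define the error of a vertex by $e_{k\pi}:=\max_{\pi'}\ell_{k\pi'}-\ell_{k\pi}$. It is nonnegative and $L$-Lipschitz. The error of the master problem is
\[
E_t:=F-F_t=\frac1n\sum_J\ \min_{s<t}\ \sum_{k\in J}e_{k\pi^{k,s}} .
\]

\begin{lemma}\label{lem:basic}
The functions $E_t$ are nonnegative and nonincreasing in $t$. If the algorithm does not stop at iteration $t\ge2$, then $E_t(z^t)>\varepsilon$. Moreover,
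\begin{align}
\delta(z^t)&\le E_t(z^t)-E_t(z^*),\label{eq:B1}\\
E_t(z^s)&=0&&(s<t),\label{eq:B2}\\
(E_s-E_t)(z^t)&\le E_s(z^s)&&(2\le s<t).\label{eq:B3}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:B1} restates $F_t(z^t)\le F_t(z^*)$. For \eqref{eq:B3}, note that $F_t(z^t)\le F(z^s)$ and $F_s(z^t)\ge F_s(z^s)$, and subtract. The remaining statements follow from the definitions.
\end{proof}

\section{Theoretical Guarantees}\label{sec:theory}

We first prove a deterministic rate, then verify its assumptions for sampled problems, and finally prove the lower bound.

\subsection{Rate of Convergence}\label{sec:det}

Let $v_\pi:=T^\top\pi$. The location of a tie between two vertices usually moves with the residual. Special care is needed when two of the vectors $v_\pi$ coincide or three are collinear. Suppose that
\[
v_\pi=(1-\theta)v_{\pi^-}+\theta v_{\pi^+},\qquad \pi,\pi^-,\pi^+\in V,\quad\theta\in[0,1],
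\]
where we take $\theta=0$ if $v_{\pi^-}=v_{\pi^+}$. Then
\begin{equation}\label{eq:w}
w:=\ell_{k\pi}-(1-\theta)\ell_{k\pi^-}-\theta\ell_{k\pi^+}=\bigl(\pi-(1-\theta)\pi^--\theta\pi^+\bigr)^\top h
\end{equation}
is an affine function of $z$ that depends on neither the scenario nor the predictor. Let $\cW$ be the finite set of these functions. It contains the zero function. The \emph{type} of a point $z$ is the vector of signs of $w(z)$, $w\in\cW$.

For $r>0$, let
\[
V_k(r):=\{\pi\in V:\ e_{k\pi}(z^*)\le4Lr\}.
\]
This set contains every vertex that is optimal for scenario $k$ somewhere in $B_r\cap\cZ$. The \emph{rank} of scenario $k$ at radius $r$ is the affine dimension of $\{v_\pi:\pi\in V_k(r)\}$. The rank of a group is the sum of the ranks of its scenarios. Let $N_1(r)$ be the number of scenarios of positive rank, and let $N_2(r)$ be the number of these that lie in groups of rank at least two.

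\begin{assumption}[Growth]\label{ass:growth}
There is $\mu\in(0,1]$ such that, for all $z\in\cZ$ and $w\in\cW$,
\[
\delta(z)\ge\mu\|z-z^*\|^2,\qquad\text{and}\qquad \delta(z)\ge\mu|w(z)|^{3/2}\ \text{ if }|w(z)|\ge9|w(z^*)|.
\]
\end{assumption}

\begin{assumption}[Spread of the scenarios]\label{ass:spread}
There are $\Lambda\ge1$ and $\eta\in(0,1]$ such that
\[
N_1(r)\le\Lambda nr\quad\text{and}\quad N_2(r)\le\Lambda n(gr^{4/3}+\eta)\qquad\text{for all }r\in[\eta,1].
\]
\end{assumption}

The number $\eta$ is the resolution down to which the sample resembles a continuous distribution. Section~\ref{sec:prob} verifies both assumptions with $\eta=1/n$. In the present subsection, $C$ depends only on $d_z$, $|V|$, $L$, $\mu$, and $\Lambda$.

Our first lemma gives linear convergence at every level of aggregation.

\begin{lemma}\label{lem:one}
Suppose Assumptions \ref{ass:growth} and \ref{ass:spread} hold, and let $r\in[\eta,1]$. If $s<t$ and $z^s,z^t\in B_r$ have the same type, then
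\begin{equation}\label{eq:one}
E_t(z^t)\le\Lambda Lr\,\|z^s-z^t\|.
\end{equation}
At most $C$ iterates lie in $B_r\setminus B_{r/2}$. If $\varepsilon\ge\eta^2$ or $\eta=1/n$, then at most $C$ iterates lie in $B_\eta$.
\end{lemma}

\begin{proof}
If scenario $k$ has rank zero, then $\ell_{k\pi^{k,s}}-\ell_{k\pi^{k,t}}$ belongs to $\cW$. It is nonnegative at $z^s$, and hence at $z^t$. Thus $e_{k\pi^{k,s}}(z^t)=0$. For each of the other $N_1(r)$ scenarios, this error is at most $L\|z^s-z^t\|$. This proves \eqref{eq:one}.

By \eqref{eq:B1}, \eqref{eq:one}, and growth, iterates of one type in $B_r\setminus B_{r/2}$ are at least $\mu r/(4\Lambda L)$ apart. A volume comparison bounds their number. If $\varepsilon\ge\eta^2$, nonterminal iterates of one type in $B_\eta$ are at least $\eta/(\Lambda L)$ apart, and the same comparison applies.

If $\eta=1/n$, at most $\Lambda$ scenarios have positive rank at radius $\eta$. Suppose two iterates in $B_\eta$ have the same type and return the same vertices for these scenarios. Then the later one has $E_t(z^t)=0$, and the algorithm stops. Hence $B_\eta$ contains at most $3^{|\cW|}|V|^\Lambda+1$ iterates.
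\end{proof}

To improve on linear convergence, we describe $E_t$ up to an error much smaller than $r^2$. Fix $r\in[\eta,1]$ and set
\[
\bar w(r):=\max\{|w(z^*)|:\ w\in\cW,\ |w(z^*)|\le4Lr\},\qquad \zeta=\zeta(r):=g\bigl(r^{4/3}+\bar w(r)\bigr)+\eta .
\]
Let $\mathcal T$ be the set of iterations $t$ for which $z^t\in B_r$ and some earlier iterate in $B_r$ has the same type. Let $\mathcal P:=\{z^*\}\cup\{z^t:t\in\mathcal T\}$. For an ordered pair $p=(\pi,\pi')$ of vertices, define
\[
X_p(z):=(\ell_{k\pi}-\ell_{k\pi'})(z)-(\ell_{k\pi}-\ell_{k\pi'})(z^*).
\]
Because the scenarios are translates of one prediction, $X_p$ does not depend on $k$. Also, $|X_p(z)|\le L\|z-z^*\|$. Finally, a \emph{ramp} is a finite sum $\varphi(X)=\sum_i\gamma_i(X-\beta_i)_+$ with \emph{weights} $\gamma_i\ge0$ and \emph{knots} $\beta_i$. Ramps are nonnegative and nondecreasing.

\begin{lemma}\label{lem:ramps}
Suppose Assumptions \ref{ass:growth} and \ref{ass:spread} hold. There are a constant $C_1\ge1$ and, for $t\in\mathcal T$, functions $E_t^0\ge0$ and ramps $\varphi_t^p$ with the following properties.
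\begin{enumerate}
\item[(i)] On $\mathcal P$, we have $\bigl|E_t-E_t^0-\sum_p\varphi_t^p\circ X_p\bigr|\le C_1r\zeta$.
\item[(ii)] We have $E_t^0(z^t)=0$. For $s<t$ in $\mathcal T$, $E_s^0\ge E_t^0$ and $\varphi_s^p-\varphi_t^p$ is a ramp.
\item[(iii)] If $C_1\zeta\le\rho\le r$, the knots of $\varphi_t^p$ in $[-L\rho,L\rho]$ have total weight at most $\Lambda\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:B1} and \eqref{eq:one}, $\delta\le2\Lambda Lr^2$ on $\mathcal P$. If the three vertices in \eqref{eq:w} belong to one set $V_k(r)$, then $|w(z^*)|\le4Lr$. Assumption~\ref{ass:growth} gives, for every such $w$,
\begin{equation}\label{eq:kappa}
|w|\le\kappa:=9\bar w(r)+(2\Lambda L/\mu)^{2/3}r^{4/3}\quad\text{on }\mathcal P.
\end{equation}
Note that $g\kappa\le C\zeta$. If scenario $k$ has rank zero and $\pi\in V_k(r)$, then \eqref{eq:kappa} implies $e_{k\pi}\le\kappa$ on $\mathcal P$. We now split the groups by rank.

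\emph{Rank zero.} Let $E_t^0$ be the contribution of these groups to $E_t$. It is nonincreasing in $t$, and the proof of \eqref{eq:one} shows that $E_t^0(z^t)=0$.

\emph{Rank at least two.} Use the cut from an earlier iterate in $B_r$. On $\mathcal P$, it errs by at most $2Lr$ for each scenario of positive rank and by at most $\kappa$ for each other scenario. These groups therefore contribute at most
\[
\bigl(2LrN_2(r)+g\kappa N_1(r)\bigr)/n\le Cr\zeta .
\]

\emph{Rank one.} Such a group contains one scenario $k$ of rank one. Choose $\pi^-,\pi^+\in V_k(r)$ so that the segment from $v_{\pi^-}$ to $v_{\pi^+}$ contains $v_\pi$ for all $\pi\in V_k(r)$. Write $v_\pi=(1-\theta_\pi)v_{\pi^-}+\theta_\pi v_{\pi^+}$ and $D:=\ell_{k\pi^+}-\ell_{k\pi^-}$. By \eqref{eq:kappa},
\begin{equation}\label{eq:hinge}
|e_{k\pi}-(D_+-\theta_\pi D)|\le2\kappa\quad\text{on }\mathcal P,\qquad\pi\in V_k(r).
\end{equation}
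Call a cut of this group \emph{near} if it uses a vertex of $V_{k'}(r)$ for every scenario $k'$ in the group. Any other cut errs by at least $3Lr$ throughout $B_r\cap\cZ$. The cut from an earlier iterate in $B_r$ is near and errs by at most $2Lr+g\kappa$ on $\mathcal P$. Discarding the cuts that are not near thus changes the smallest error by at most $g\kappa$.

Let $\underline\theta_t$ and $\bar\theta_t$ be the smallest and largest values of $\theta_{\pi^{k,s}}$ among the near cuts with $s<t$. By \eqref{eq:hinge}, the smallest error among the cuts of the group is, on $\mathcal P$, within $3g\kappa$ of
\begin{equation}\label{eq:twohinge}
(1-\bar\theta_t)D_++\underline\theta_t(-D)_+ .
\end{equation}
Both coefficients lie in $[0,1]$ and are nonincreasing in $t$. Moreover, $D=X_{(\pi^+,\pi^-)}+D(z^*)$ and $-D=X_{(\pi^-,\pi^+)}-D(z^*)$. Divide \eqref{eq:twohinge} by $n$, sum over the groups of rank one, and collect the terms by ordered pair. This defines the ramps. The total approximation error for these groups is at most $3g\kappa N_1(r)/n\le Cr\zeta$, which proves (i) and (ii).

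For (iii), choose $C_1$ so that also $2\kappa\le C_1\zeta$. A knot in $[-L\rho,L\rho]$ comes from a scenario with $|D(z^*)|\le L\rho$. By \eqref{eq:hinge}, both $\pi^-$ and $\pi^+$ then belong to $V_k(\rho)$. There are at most $N_1(\rho)\le\Lambda n\rho$ such scenarios, and each contributes weight at most $1/n$.
\end{proof}

The next lemma is the main step. Each iterate must exploit one of the ramps, and doing so removes a part of that ramp. Inequality \eqref{eq:B3} limits how much can be removed in total.

\begin{lemma}\label{lem:many}
Suppose Assumptions \ref{ass:growth} and \ref{ass:spread} hold. For every $r\in[\eta,1]$, at most $C$ iterates satisfy
\[
C\sqrt{r\zeta(r)}\le\|z^t-z^*\|\le r .
\]
\end{lemma}

\begin{proof}
Put $\Delta:=C_1r\zeta$ and $\mu':=\mu/(2|V|^2)$. At most $3^{|\cW|}$ iterations with $z^t\in B_r$ lie outside $\mathcal T$. It therefore suffices to count those $t\in\mathcal T$ for which $\rho:=\|z^t-z^*\|$ satisfies
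\begin{equation}\label{eq:large}
\Delta\le\mu'\rho^2/2 .
\end{equation}
This condition implies $\rho\ge\rho^2/r\ge C_1\zeta\ge\eta$. By growth, \eqref{eq:B1}, and Lemma~\ref{lem:ramps},
\[
\mu\rho^2\le\sum_p\bigl[\varphi_t^p(X_p(z^t))-\varphi_t^p(0)\bigr]+2\Delta .
\]
Hence some pair $p$ contributes at least $\mu'\rho^2$ to the sum. Label $t$ by such a pair and by the type of $z^t$. There are at most $C$ labels.

Let $t_0<\dots<t_N$, with $N\ge3$, have the same label. Write $\rho_j=\|z^{t_j}-z^*\|$, $X_j=X_p(z^{t_j})$, and $\varphi_j=\varphi_{t_j}^p$. The choice of $p$, together with \eqref{eq:B2} and Lemma~\ref{lem:ramps}(i), gives
\begin{equation}\label{eq:ramp}
\varphi_j(X_j)-\varphi_j(0)\ge\mu'\rho_j^2,\qquad \varphi_j(X_i)\le\Delta\quad(i<j).
\end{equation}
Since ramps are nondecreasing, \eqref{eq:large} and \eqref{eq:ramp} imply $0<X_0<X_1<\dots<X_N$.

We next show that $\rho_j$ and $X_j$ are comparable for $j\ge1$. We have $\varphi_j(0)\le\varphi_j(X_0)\le\Delta$, so the knots of $\varphi_j$ below $-L\rho_j$ have total weight at most $\Delta/(L\rho_j)\le\rho_j$. The knots in $[-L\rho_j,L\rho_j]$ have total weight at most $\Lambda\rho_j$. Since $X_j\le L\rho_j$, the slope of $\varphi_j$ on $[0,X_j]$ is at most $(\Lambda+1)\rho_j$. By \eqref{eq:ramp},
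\begin{equation}\label{eq:comparable}
X_j/L\le\rho_j\le CX_j\qquad(j\ge1).
\end{equation}
Applying \eqref{eq:one} to $t_1<t_2$ with radius $\max\{\rho_1,\rho_2\}$ now gives $E_{t_2}(z^{t_2})\le CX_2^2$. Also, $\Delta\le\rho_2^2\le CX_2^2$. By \eqref{eq:B3} and Lemma~\ref{lem:ramps}(i)--(ii),
\[
(\varphi_2-\varphi_N)(X_N)\le(E_{t_2}-E_{t_N})(z^{t_N})+2\Delta\le CX_2^2 .
\]
On the other hand, each $\varphi_j-\varphi_{j+1}$ is nondecreasing. Therefore \eqref{eq:large}--\eqref{eq:comparable} yield
\[
(\varphi_2-\varphi_N)(X_N)\ge\sum_{j=2}^{N-1}(\varphi_j-\varphi_{j+1})(X_j)\ge\sum_{j=2}^{N-1}\frac{\mu'\rho_j^2}{2}\ge(N-2)\frac{\mu'X_2^2}{2L^2}.
\]
Comparing the two bounds gives $N\le C$.
\end{proof}

\begin{theorem}[Rate of convergence]\label{thm:det}
Suppose Assumptions \ref{ass:growth} and \ref{ass:spread} hold. If $\varepsilon\ge\eta^2$, or if $\eta=1/n$ and $\varepsilon\ge0$, then
\[
\It(\varepsilon)\le C\bigl(\log g+\log\log(3/\eta)\bigr).
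\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, it suffices to count the iterates outside $B_\eta$. Call a radius in $[\eta,1]$ \emph{critical} if it equals $\eta$, $1$, or $|w(z^*)|/(4L)$ for some $w\in\cW$. There are at most $|\cW|+2$ critical radii. Let $r_-<r_+$ be consecutive ones, and for $r\in(r_-,r_+]$ put
\[
m(r):=\min\{\log(r_+/r),\ \log(r/r_-)\}.
\]
If $r<r_+$, then $\bar w(r)\le4Lr_-$ and $\eta\le r_-$. Hence
\[
\zeta(r)/r\le Cg\bigl(r^{1/3}+r_-/r\bigr)\le Cg\,e^{-m(r)/3}.
\]
Set $m_0=C\log(2g)\ge1$ with $C$ sufficiently large. When $m(r)\ge m_0$, Lemma~\ref{lem:many} shows that at most $C$ iterates have distance from $z^*$ in $[e^{-m(r)/12}r,\,r]$.

Start at $r=r_+$. Replace $r$ by $e^{-m(r)/12}r$ if $m(r)\ge m_0$, and by $r/2$ otherwise, until $r\le r_-$. By Lemmas~\ref{lem:one} and~\ref{lem:many}, each step passes at most $C$ iterates. There are $O(m_0)$ halving steps. Every other step multiplies $\log(r_+/r)$ by $13/12$ or multiplies $\log(r/r_-)$ by $11/12$. These two quantities are monotone along the process and lie in $[1,\log(1/\eta)]$ before each such step. There are thus $O(\log\log(3/\eta))$ such steps. Summing over the pairs $r_-<r_+$ completes the proof.
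\end{proof}

\subsection{Finite Sample Termination Guarantee}\label{sec:prob}

We now show that the two assumptions of Section~\ref{sec:det} follow from randomness in the cost and in the residuals.

\begin{assumption}\label{ass:cost}
The cost vector $c_z$ is independent of the data and has a density.
\end{assumption}

\begin{assumption}\label{ass:iid}
Given $\hat f$, $b$, and the groups, the residuals are i.i.d., with $\E\|\hat\epsilon^k\|\le\Lambda_0$. Their orthogonal projections onto every line and every plane have densities bounded by $\Lambda_0$.
\end{assumption}

Assumption~\ref{ass:cost} is met by an arbitrarily small continuous perturbation of any given cost. The density bounds in Assumption~\ref{ass:iid} hold for nondegenerate Gaussian vectors and for bounded densities with bounded support. They are preserved when an independent vector is added. In the model $Y=f^*(X,Z)+\epsilon$ of \cite{zhu}, residuals computed on a held-out sample therefore inherit them from $\epsilon$, even if the regression is misspecified.

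\begin{lemma}\label{lem:growth}
Fix everything in \eqref{eq:F} except $c$, and let $c$ be uniform on a cube. For every $\alpha\in(0,1)$, Assumption~\ref{ass:growth} holds with probability at least $1-\alpha$, where $\mu$ depends only on $\alpha$, $d_z$, $\cW$, and the side length of the cube.
\end{lemma}

\begin{proof}
Write $F(z)=c^\top z+\Phi(z)$. The optimal value is concave in $c$ and so is differentiable almost everywhere. Hence the minimizer is almost surely unique.

Let $w$ be an affine function with gradient $a\ne0$, let $\phi:\R\to\R$ be convex and continuously differentiable, and put $M=\max_{\cZ}|\phi'(w)|$. Given $\nu>0$, call $c$ \emph{good} if it has a minimizer $z^*$ such that
\begin{equation}\label{eq:bregman}
\delta(z)\ge\nu\bigl[\phi(w(z))-\phi(w(z^*))-\phi'(w(z^*))(w(z)-w(z^*))\bigr]\quad\text{for all }z\in\cZ .
\end{equation}
The good set is closed by compactness of $\cZ$.

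Fix a line $\{c^0+\tau a\}$, and let $z_\tau$ minimize $(c^0+\tau a)^\top z+\Phi(z)-\nu\phi(w(z))$. Rearranging its optimality inequality shows that $c^0+\Gamma(\tau)a$ is good, with minimizer $z_\tau$, where
\[
\Gamma(\tau):=\tau-\nu\phi'(w(z_\tau)).
\]
Adding the optimality inequalities for two values of $\tau$ shows that $w(z_\tau)$ is nonincreasing. Thus $\Gamma$ does not decrease distances, and it moves each point by at most $\nu M$. The costs that are not good therefore occupy $\tau$-measure at most $2\nu M$ in any segment of the line. By Fubini's theorem, their probability is at most $C\nu$.

Apply this with $\phi(s)=s^2$ to each coordinate of $z$, and with $\phi(s)=|s|^{3/2}$ to each nonconstant $w\in\cW$. For small $\nu$, all these inequalities hold with probability at least $1-\alpha$. The first family gives $\delta(z)\ge\nu\|z-z^*\|^2/d_z$. For the second, the bracket in \eqref{eq:bregman} is at least
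\[
|w(z)|^{3/2}-\tfrac32|w(z^*)|^{1/2}|w(z)|\ge\tfrac12|w(z)|^{3/2}\quad\text{if }|w(z)|\ge9|w(z^*)|.
\]
For constant $w$, the required condition holds trivially.
\end{proof}

Verifying Assumption~\ref{ass:spread} requires care because $z^*$ depends on the sample and often lies at basis changes. We remove this dependence by deleting scenarios.

\begin{lemma}\label{lem:spread}
Fix $c$, suppose Assumption~\ref{ass:iid} holds, and let $\mathcal G$ be the event that $\delta(z)\ge\mu\|z-z^*\|^2$ on $\cZ$. For every $\alpha\in(0,1)$ there is $\Lambda$ such that, with probability at least $1-\alpha$, either $\mathcal G$ fails or Assumption~\ref{ass:spread} holds with $\eta=1/n$. The constant $\Lambda$ depends only on $\alpha$, $\mu$, $L$, $\Lambda_0$, and the second-stage data.
\end{lemma}

\begin{proof}
For $i=1,2$, let $A_i(z,r)$ be the set of residual values that give rank at least $i$ at radius $r$ when $z^*$ is replaced by a fixed point $z$. If $\pi$ and $\pi'$ both have error at most $4Lr$ at $z$, then $(v_\pi-v_{\pi'})^\top\hat\epsilon^k$ lies in a fixed interval of length $8Lr$. Thus $A_1(z,r)$ is covered by $|V|^2$ slabs of width $Cr$. Similarly, $A_2(z,r)$ is covered by $|V|^3$ intersections of two such slabs, with linearly independent normals from a fixed finite set. Hence
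\begin{equation}\label{eq:slabs}
\Prob\{\hat\epsilon^k\in A_i(z,r)\}\le(Cr)^i .
\end{equation}

For a set $I$ of $j$ scenarios, delete their terms from the sum in \eqref{eq:F}, and let $z^{-I}$ be the lexicographically smallest minimizer of the result. It is independent of the residuals in $I$. The deleted terms form a $(jL/n)$-Lipschitz function. On $\mathcal G$,
\[
\mu\|z^{-I}-z^*\|^2\le\delta(z^{-I})\le(jL/n)\|z^{-I}-z^*\|,
\]
so a scenario of rank at least $i$ at radius $r$ has its residual in $A_i(z^{-I},r+jL/(\mu n))$. Conditioning on $z^{-I}$ gives
\begin{equation}\label{eq:delete}
\Prob\{\mathcal G,\ \text{every }k\in I\text{ has rank at least }i\text{ at radius }r\}\le\bigl(C(r+j/n)\bigr)^{ij}.
\end{equation}

Consider the radii $r=j/n\le2$ with $j\in\{1,2,4,\dots\}$. By \eqref{eq:delete},
\[
\E\Bigl[\mathbf 1_{\mathcal G}\binom{N_1(r)}{j}\Bigr]\le\binom nj(Cj/n)^j\le C^j .
\]
Since $\binom Nj\ge(N/j)^j$ for $N\ge j$, we get $\Prob\{\mathcal G,\ N_1(r)\ge Knr\}\le(C/K)^j$ for $K\ge1$.

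A scenario counted by $N_2(r)$ either has rank at least two or shares its group with another scenario of positive rank. Applying \eqref{eq:delete} to singletons and pairs gives $\E[\mathbf 1_{\mathcal G}N_2(r)]\le Cngr^2$. Hence
\[
\Prob\{\mathcal G,\ N_2(r)\ge Kngr^{4/3}\}\le Cr^{2/3}/K .
\]
For large $K$, these probabilities sum to at most $\alpha$ over the chosen radii. Since $N_1$ and $N_2$ are nondecreasing, the bounds extend to all $r\in[1/n,1]$ with $\Lambda=4K$.
\end{proof}

\begin{theorem}[Exact termination]\label{thm:main}
Suppose Assumptions \ref{ass:cost} and \ref{ass:iid} hold, and let $\alpha\in(0,1)$. There is a constant $C$ such that, for every $n\ge3$ and $g\ge1$, with probability at least $1-\alpha$,
\[
\It(0)\le C(\log g+\log\log n).
\]
On the same event, $\It(\varepsilon)\le C(\log g+\log\log(3/\varepsilon))$ for every $\varepsilon\in(0,1]$. The bounds hold for all starting points and tie-breaking rules. The constant depends only on $\alpha$, $d_z$, $L$, $\Lambda_0$, the law of $c_z$, and the second-stage data.
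\end{theorem}

\begin{proof}
First let $c$ be uniform on a cube and independent of the residuals. Apply Lemma~\ref{lem:growth} conditionally on the residuals and Lemma~\ref{lem:spread} conditionally on $c$. For suitable $\mu$ and $\Lambda$, Assumptions \ref{ass:growth} and \ref{ass:spread} hold with $\eta=1/n$ outside an event of any prescribed small probability.

Now let $c=c_z+R\bar\epsilon$. Outside an event of probability $\alpha/2$, we have $\|\bar\epsilon\|\le4\Lambda_0/\alpha$, and $c_z$ lies in a fixed bounded set on which its density is bounded. On the remaining event, the joint law of $c$ and the residuals is at most $C$ times the law in the first paragraph, for a sufficiently large fixed cube. The two assumptions therefore hold with probability at least $1-\alpha$.

Theorem~\ref{thm:det} gives the first bound, which implies the second when $\varepsilon\le n^{-2}$. For larger $\varepsilon$, Assumption~\ref{ass:spread} remains valid with $\eta=\sqrt\varepsilon$, and Theorem~\ref{thm:det} applies again.
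\end{proof}

The constant does not depend on $\cZ$ or $b$, and it depends on the predictor only through $L$ and $\Lambda_0$. In particular, the number of neurons or linear pieces of a network plays no role.

In \cite{zhu}, the residuals come from the sample used for fitting and are dependent. The next result covers this case for least squares, the Lasso, and any other fit that is linear in a fixed list of features.

\begin{theorem}[In-sample residuals]\label{thm:insample}
Suppose Assumption~\ref{ass:cost} holds. Let $(x^k,\tilde z^k,y^k)$ be i.i.d.\ observations with $y^k=f^*(x^k,\tilde z^k)+\epsilon^k$, where $\epsilon^k$ is independent of $(x^k,\tilde z^k)$ and satisfies the density bounds of Assumption~\ref{ass:iid}. Let $\psi$ be a fixed finite-dimensional feature map, let $\hat A$ be any matrix computed from the data, and set
\[
\hat f(z)=\hat A\psi(x,z),\qquad\hat\epsilon^k=y^k-\hat A\psi(x^k,\tilde z^k).
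\]
Assign the scenarios to the groups by a uniformly random permutation. For every $\alpha\in(0,1)$ and $L\ge1$, there is $C$ such that, for all $n\ge3$ and $g\ge1$, outside an event of probability $\alpha$,
\[
\It\bigl((\log n/n)^2\bigr)\le C(\log g+\log\log n)
\]
whenever Assumption~\ref{ass:basic} holds with constant $L$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass:growth} follows from Lemma~\ref{lem:growth}, conditionally on the data, after comparing the law of $c_z$ with a uniform law as above.

For every fixed matrix $A$, the vector $y^k-A\psi(x^k,\tilde z^k)$ satisfies the density bounds. The event that it lies in a given slab, or in two given slabs, is an intersection of at most four halfspaces in $(y^k,\psi(x^k,\tilde z^k))$. These events form a class of finite VC dimension. The relative deviation inequality \cite[Theorem~5.1]{bbl} implies that, with probability at least $1-\alpha/3$, every event $S$ in such a class has empirical frequency at most $2\Prob(S)+C\eta$, where $\eta=\log n/n$.

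By the coverings used for \eqref{eq:slabs}, we obtain $N_1(r)\le Cnr$ for $r\ge\eta$, and at most $Cn(r^2+\eta)$ scenarios have rank at least two. The ranks of the scenarios do not depend on the groups. Given the ranks, the expected number of positive-rank scenarios that share a group with another one is at most $N_1(r)^2g/n\le Cngr^2$. Markov's inequality over dyadic radii, as in Lemma~\ref{lem:spread}, gives Assumption~\ref{ass:spread}. Now apply Theorem~\ref{thm:det}.
\end{proof}

\subsection{Matching Lower Bound}

Consider a price $z\in[0,1]$, two demands with linear predictor $\hat f(z)=(\frac12-z,\frac12-z)$, and i.i.d.\ residuals uniform on $[-\frac12,\frac12]^2$. Let
\[
H(z,y)=-100z(y_1+y_2)+|y_1|+|y_2|,
\]
with the usual linear programming representation of absolute values. The Wasserstein term $\xi(100z+1)$ is affine. After collecting all linear terms in one coefficient $c$ and dropping constants, the objective is the convex function
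\begin{equation}\label{eq:example}
F(z)=cz+200z^2+\frac1n\sum_{i=1}^{2n}|z-U_i|.
\end{equation}
Here the $U_i$ are i.i.d.\ uniform on $[0,1]$, and scenario $k$ owns $U_{2k-1}$ and $U_{2k}$. A cut replaces each absolute value by one of its two linear pieces. Let $g$ divide $n$, and let all groups have exactly $g$ scenarios.

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart}: the empirical distribution function of $N$ i.i.d.\ points is uniformly within $s$ of the true one, except with probability $2e^{-2Ns^2}$.

\begin{lemma}\label{lem:slope}
There is $\tau=O(n^{-1/5})$ such that the following holds with probability tending to one as $n\to\infty$, uniformly in $g$. If $l<u$ are adjacent points of $\{z^1,\dots,z^{t-1}\}$ and $u-l\ge n^{-1/20}$, then
\[
(z-l)\min\{1,g(u-l)\}-\tau\le E_t'(z)\le4(z-l)+\tau
\]
for almost every $z$ with $0<z-l\le(u-l)/20$. The same holds with $z-l$ replaced by $u-z$ and $E_t'$ by $-E_t'$.
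\end{lemma}

\begin{proof}
By convexity, only the cuts generated at $l$ and $u$ matter on $[l,u]$. For a group $J$, consider the points whose linear pieces differ in these two cuts. They are its points in $(l,u)$, and possibly points equal to $l$ or $u$. Let $N_J$ be their number and $\bar U_J$ their mean. The two cuts err by $2\sum(z-U_i)_+$ and $2\sum(U_i-z)_+$, with sums over these points. The second error is smaller exactly when $\bar U_J<z$. By DKW,
\[
E_t'(z)=4(z-l)-S+O(n^{-1/5}),\qquad S:=\frac2n\sum_JN_J\mathbf 1\{\bar U_J<z\}\ge0 .
\]
It remains to bound $S$ from above. If $g>\sqrt n$, DKW and a union bound show that the empirical distribution function of every group is within $n^{-1/5}$ of the uniform one. For large $n$, all means $\bar U_J$ then exceed $z$, and $S=0$.

Suppose $g\le\sqrt n$. First fix $l,z,u$, put $d=u-l$, and assume $\theta:=(z-l)/d\le1/15$. Given $N_J=N$, the probability that $\bar U_J<z$ equals $\theta$ if $N=1$. If $N\ge2$, it is at most
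\[
(N\theta)^N/N!\le(e\theta)^N\le\theta/2 .
\]
Moreover, $\E N_J=2gd$ and
\[
\E[N_J\mathbf 1\{N_J\ge2\}]=2gd\bigl(1-(1-d)^{2g-1}\bigr)\ge gd\min\{1,gd\}.
\]
Consequently $\E S\le(z-l)(4-\min\{1,gd\})$. The sum $S$ has $n/g$ independent terms in $[0,4g/n]$. By Hoeffding's inequality, $S\le\E S+n^{-1/5}$ except with probability $\exp(-n^{1/10}/8)$.

Take a union bound over $l,z,u$ on the grid of spacing $1/n$. With probability tending to one, every grid cell contains $O(\log n)$ points. Rounding arbitrary $l$ and $u$ to the grid then affects $O(\log n)$ groups and changes $S$ by $O(g\log n/n)$. Rounding $z$ upward can only increase $S$. This proves the bound for all $l,z,u$. The last assertion follows by reflection.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. With probability tending to one as $n\to\infty$, uniformly in the divisors $g$ of $n$, the algorithm applied to \eqref{eq:example} from $z^1=0$ satisfies
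\[
\It(0)\ge c_0(\log g+\log\log n)\qquad\text{for all }c\in[-201,-199].
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:slope}. By DKW, after enlarging $\tau$, we may also assume that $z^*=(2-c)/404+O(\tau)$ and
\begin{equation}\label{eq:Fprime}
400s\le\pm F'(z^*\pm s)\le404s+\tau\qquad\text{for almost every feasible }s>0 .
\end{equation}
Write $a_t=|z^t-z^*|$. The first master problem gives $z^2=(2-c)/400$. For large $n$, the points $z^1$ and $z^2$ lie on opposite sides of $z^*$, and $1/800\le a_2\le a_1/40$.

Suppose that $z^{t-1}$ and $z^t$ are the closest iterates on the two sides of $z^*$, and that $n^{-1/20}\le a_t\le a_{t-1}/40$. By symmetry, let $z^t<z^*$. For almost every $s\in(0,a_t]$, Lemma~\ref{lem:slope} gives
\[
a_t\min\{1,ga_t\}-\tau\le E_{t+1}'(z^*+s)\le8a_t+\tau .
\]
Here $\tau=o(a_t^2)$. By \eqref{eq:Fprime}, the derivative of the convex function $F_{t+1}=F-E_{t+1}$ at $z^*+s$ is negative for $0<s\le a_t\min\{1,ga_t\}/800$ and positive for $a_t/40\le s\le a_t$. Therefore $z^{t+1}>z^*$ and
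\[
\frac{a_t\min\{1,ga_t\}}{800}\le a_{t+1}\le\frac{a_t}{40}.
\]

The induction continues until $a_t<n^{-1/20}$. The algorithm cannot stop earlier, since none of these iterates is optimal. While $a_t\ge g^{-1/20}$, each step divides $a_t$ by at most $800$, which requires $\Omega(\log g)$ iterations. Throughout, $a_{t+1}/800\ge(a_t/800)^2$, so $a_t/800\ge800^{-2^{t-1}}$. Reaching $n^{-1/20}$ thus requires at least $\log_2\log n-O(1)$ iterations. Combining the two bounds proves the theorem.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify the price of aggregation. Groups of size polylogarithmic in $n$ retain the order $\log\log n$ of the multi-cut method. Groups of size $n^{\theta}$, for any fixed $\theta>0$, already have the order $\log n$ of the single-cut method.

Finally, some condition such as Assumption~\ref{ass:cost} is necessary.

\begin{proposition}\label{prop:worst}
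Replace $cz+200z^2$ in \eqref{eq:example} by $2z-2z^2-1$. With probability tending to one, $\It(0)\ge(n/\log n)^{1/6}/C$ for every choice of groups.
\end{proposition}

\begin{proof}
Now $\E F(z)=0$ for all $z$, and DKW gives $\sup|F|\le Cs_n$, where $s_n=\sqrt{\log n/n}$. At the last iteration $t$, we have $F_t\ge\min F$, so $E_t\le Cs_n$ on $[0,1]$. Some open interval of length $d\ge1/t$ contains no earlier iterate. By the uniform VC bound for rectangles \cite{bbl}, a fraction at least $d^2/9-Cs_n$ of the scenarios have one point in its first third and one in its last third. Every available cut errs by at least $d/3$ for each of them at the midpoint. Hence $d^3\le Cs_n$.
\end{proof}

\section{Decision-Dependent Technology Matrices}\label{sec:tech}

We now replace $T$ by an affine matrix function $T(z)$, as in the general model of \cite{zhu}. This includes classical problems whose technology matrix is random. The bilinear cost can be written as a constraint, so we take $R=0$ and
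\[
\ell_{k\pi}(z)=\pi^\top\bigl(T(z)(\hat f(z)+\hat\epsilon^k)+h(z)\bigr).
\]
The functions $X_p$ now depend on the scenario, and the proof of Lemma~\ref{lem:many} no longer applies. We replace it with a geometric argument that uses smoothness.

In this section, the rank of scenario $k$ at radius $r$ is $|V_k(r)|-1$, and $N_1$ and $N_2$ are defined accordingly. We set $\cW=\{0\}$, so all points have the same type and $\zeta(r)=gr^{4/3}+\eta$. Lemmas~\ref{lem:basic} and~\ref{lem:one} hold with the same proofs.

\subsection{Convergence Analysis}

\begin{assumption}\label{ass:local}
There are $r_0,\mu\in(0,1]$ and an affine subspace $\cA$ through $z^*$ with $\cA\cap B_{r_0}\subseteq\cZ$. The restrictions of $b$ and of all $\ell_{k\pi}$ to $\cA\cap B_{r_0}$ have $L$-Lipschitz gradients, and
\[
\delta(z)\ge\mu\bigl(\|z-z^*\|^2+\dist(z,\cA)\bigr)\quad\text{for all }z\in\cZ .
\]
\end{assumption}

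For a polyhedral feasible set, this expresses strict complementarity and second-order growth on the active face.

\begin{theorem}[Rate of convergence for general technology]\label{thm:det2}
Suppose Assumptions \ref{ass:spread} and \ref{ass:local} hold. For $\varepsilon\ge\eta^2$,
\[
\It(\varepsilon)\le C\bigl(\log(g/r_0)+\log\log(3/\eta)\bigr),
\]
where $C$ depends only on $d_z$, $L$, $\mu$, and $\Lambda$. If $\eta=1/n$, the bound holds for $\varepsilon=0$ after adding $|V|^\Lambda+1$.
\end{theorem}

\begin{proof}
It suffices to prove the conclusion of Lemma~\ref{lem:many} for $\eta\le r\le r_0$, with constants that do not depend on $|V|$. The proof of Theorem~\ref{thm:det} then applies, with $O(\log(2/r_0))$ additional halving steps. Translate so that $z^*=0$, and let $P$ be the orthogonal projection onto $\cA$.

We first bound $\delta$ from above on $\cA$. Choose $\pi_k$ optimal for scenario $k$ at $0$. On $\cA\cap B_{r_0}$, the function $F$ is the sum of a function with $2L$-Lipschitz gradient and $\frac1n\sum_ke_{k\pi_k}$. Only scenarios of positive rank contribute to the latter term. Hence
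\begin{equation}\label{eq:upper}
\delta(u)\le\delta(u)+\delta(-u)\le C\max\{\|u\|,\eta\}^2,\qquad u\in\cA\cap B_{r_0}.
\end{equation}

Discard the first iterate in $B_r$. By \eqref{eq:B1}, \eqref{eq:one}, and Assumption~\ref{ass:local}, all later iterates in $B_r$ belong to
\[
\mathcal P:=\{z\in\cZ\cap B_r:\ \dist(z,\cA)\le2\Lambda Lr^2/\mu\}.
\]
Split the groups by rank as in Lemma~\ref{lem:ramps}, now with $\kappa=0$. Groups of rank zero have no error on $\cZ\cap B_r$, and groups of rank at least two contribute at most $Cr\zeta$. A group of rank one contributes $(\pm D)_+/n$ until it has a near cut for each of its two vertices, and zero afterward.

Replace each $D(z)$ by the linearization of $D|_{\cA}$ at $0$, evaluated at $Pz$. On $\mathcal P$, this changes the total by at most $Cr^2N_1(r)/n\le Cr^3$. We obtain functions $\Psi_t$ on $\cA$ such that $\Psi_t$ and $\Psi_s-\Psi_t$, for $s<t$, are nonnegative and convex, and
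\[
|E_t(z)-\Psi_t(Pz)|\le\Delta:=Cr\zeta\quad\text{on }\mathcal P .
\]

Consider the iterates in $\mathcal P$ with $\|z^t\|^2\ge K\Delta$, where $K$ is a large constant. Since $\Delta\ge r^{7/3}$, they satisfy $\|Pz^t\|\ge\|z^t\|/2$. Let $z^i$ and $z^j$ be two of them, in either order, with projections $u$ and $u'$. We claim that, for a small constant $\vartheta>0$, it is impossible to have
\begin{equation}\label{eq:aligned}
\nu:=\frac{\|u\|}{\|u'\|}\le\frac12\qquad\text{and}\qquad\Bigl\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Bigr\|\le\vartheta .
\end{equation}
Suppose otherwise, and put $u''=(u-\nu u')/(1-\nu)$. Then $u=\nu u'+(1-\nu)u''$ and $\|u''\|\le2\vartheta\|u\|$, so $u''\in\mathcal P$. Let $\Psi=\Psi_i$ if $j<i$, and $\Psi=\Psi_i-\Psi_j$ if $j>i$. In both cases, \eqref{eq:B2} and \eqref{eq:B3} give
\[
\Psi(u)\ge E_i(z^i)-2\Delta,\qquad\Psi(u')\le E_i(z^i)+2\Delta .
\]
Convexity yields $\Psi(u'')\ge E_i(z^i)-6\Delta$. Since $\Psi\le\Psi_i$, we have $E_i(u'')\ge E_i(z^i)-7\Delta$. The point $z^i$ minimizes $F-E_i$, so \eqref{eq:upper} and $\eta^2\le\Delta$ imply
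\[
\mu\|z^i\|^2\le\delta(z^i)\le\delta(u'')+7\Delta\le C\vartheta^2\|z^i\|^2+C\Delta .
\]
This is false when $\vartheta$ is small and $K$ is large, which proves the claim.

Cover the unit sphere of $\cA$ by $C$ sets of diameter $\vartheta$. Since \eqref{eq:aligned} is impossible, iterates whose projected directions lie in one such set have norms within a factor of four of each other. Lemma~\ref{lem:one} bounds their number by $C$.
\end{proof}

\subsection{Exact Termination}

\begin{assumption}\label{ass:tame}
(a) The set $\cZ$ is a union of closed faces of a finite hyperplane arrangement. On each of these faces, $b$ and $\hat f$ agree with twice continuously differentiable functions. (b) The residuals are bounded. (c) For all $z\in\cZ$ and $y\in\R^{d_y}$, the map $\pi\mapsto T(z)^\top\pi$ is injective on the set of optimal dual solutions.
\end{assumption}

Part (a) covers bounded mixed-integer polyhedral sets with a smooth predictor or a given ReLU network. Part (c) says that an optimal dual solution is determined by the marginal costs of the uncertain parameters. It holds, for example, if $T(z)$ has full row rank.

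\begin{theorem}[Exact termination for general technology]\label{thm:main2}
Fix $\cZ$, $b$, $\hat f$, the second stage, and the laws of the cost and the residuals. Suppose Assumptions \ref{ass:cost}, \ref{ass:iid}, and \ref{ass:tame} hold. For every $\alpha\in(0,1)$ there is $C$ such that, for all $n\ge3$ and $g\ge1$,
\[
\Prob\{\It(0)\le C(\log g+\log\log n)\}\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, we may take $c$ uniform on a cube. We show that each hypothesis of Theorem~\ref{thm:det2} fails with arbitrarily small probability. Quadratic growth follows from Lemma~\ref{lem:growth}, whose proof did not use the form of $\Phi$.

\emph{Spread.} Any two or three distinct vertices of a polyhedron are affinely independent. By part (c), so are their images under $T(z)^\top$ when they are all optimal at some $(z,y)$. The relevant pairs $(z,y)$ lie in a compact set. Hence, for small $r$, these images are uniformly affinely independent whenever the vertices have errors at most $4Lr$. Otherwise, a convergent sequence with $r\to0$ would contradict (c). Thus \eqref{eq:slabs} holds for small $r$, and for all $r$ after enlarging $C$. The rest of the proof of Lemma~\ref{lem:spread} is unchanged and gives Assumption~\ref{ass:spread} with $\eta=1/n$.

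\emph{Growth away from the active face.} Let $G$ be the face containing $z^*$ in its relative interior, and let $\cA$ be its affine hull. Consider a hyperplane $\{w=0\}$ of the arrangement and a line of costs $c^0+\tau\nabla w$. The function
\[
\tau\mapsto\min_{z\in\cZ}\{(c^0)^\top z+\Phi(z)+\tau w(z)\}
\]
is concave and bounded above by the minimum over $\cZ\cap\{w=0\}$. The values of $\tau$ for which some minimizer satisfies $w=0$ therefore form an interval. If both $\tau-\nu$ and $\tau+\nu$ lie in this interval, then $\delta\ge\nu|w|$ at $\tau$. By Fubini's theorem, outside probability $C\nu$ this inequality holds for every hyperplane through $z^*$. It follows that $\delta(z)\ge\nu\,\dist(z,\cA)/C$.

\emph{Distance to the boundary of the face.} Fix a face $G\subseteq\cZ$ of dimension $j\ge1$. Cover the points of $G$ within $r_0$ of its relative boundary by $Cr_0^{1-j}$ balls of radius $r_0$, with centers $z_i\in G$. Let $M_i$ be the number of residuals in $A_1(z_i,r_0)$. Let $\gamma_i$ be the gradient along $G$, at $z_i$, of $b+\frac1n\sum_k\ell_{k\pi_k}$, where each $\pi_k$ is optimal at $z_i$. Neither $M_i$ nor $\gamma_i$ depends on $c$.

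Suppose $z^*$ lies in the $i$th ball and in the relative interior of $G$. All directional derivatives of $F$ along $G$ are nonnegative at $z^*$, and all but $M_i$ scenarios keep their unique optimal vertex on this ball. The projection of $c$ onto the direction space of $G$ must then lie within $C(r_0+M_i/n)$ of $-\gamma_i$. By \eqref{eq:slabs}, $M_i$ is binomial with success probability at most $Cr_0$. For $n\ge1/r_0$, the total probability of these events is therefore at most
\[
C\sum_i\E(r_0+M_i/n)^j\le Cr_0 .
\]
Summing over faces and choosing $\nu$ and $r_0$ small gives Assumption~\ref{ass:local}, with $L$ enlarged using parts (a) and (b). Theorem~\ref{thm:det2} now applies. For $n<1/r_0$, the algorithm stops as soon as it repeats a list of dual vertices, so $\It(0)\le|V|^n+1\le C$.
\end{proof}

\section{Conclusion and Future Work}

We showed that Benders decomposition with groups of $g$ scenarios needs $\Theta(\log g+\log\log n)$ iterations on the residuals-based two-stage problems considered here. The upper bound replaces finite convergence by a doubly logarithmic bound for the multi-cut method, even when a learned predictor makes the master problem nonconvex. The lower bound shows that the advantage of the multi-cut method over the single-cut method is already present for one price and a linear demand model.

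Three questions remain open. The first is whether in-sample residuals allow exact termination within the same bound, rather than termination at tolerance $(\log n/n)^2$. The second is whether the additional regularity in Section~\ref{sec:tech} is necessary. The third concerns groups that change during the run. Our estimates suggest that groups can grow as the iterates approach the optimum, which might keep the doubly logarithmic count with a smaller master problem.

\end{document}
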